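# On the Limits of Pairwise Similarity for Clustering: Optimal Generalization Bounds on Smooth Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Liang, Yan, Wang and Huang score a data partition by a generalization bound that is a sum of pairwise similarities across clusters. We determine how small such a bound can be when the cluster boundary is smooth. We consider two clusters and $n$ points in $[0,1]^d$, with $d\ge2$ fixed and a density bounded above and below. The similarities may depend arbitrarily on the unlabeled data, and the bound must be valid for every partition. Over partitions with uniformly $C^2$ boundary, the smallest worst-case expected value of the bound is $\Theta(n^{-1/d})$ for nonnegative similarities and $\Theta(n^{-2/(d+1)})$ for signed similarities. The faster rate is attained by an explicit similarity built from nearly collinear triples, together with a suitable classifier. Both lower bounds hold for every classifier, and they already hold in the worst case over spheres of one sufficiently large fixed radius, where a bound that is not pairwise achieves $O(\log n/n)$. The reason is that a random sphere separates every pair of points with exactly the same probability as a certain random partition that is hard to learn.

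## 1 Introduction

Pairwise clustering methods look for a partition that cuts little similarity. Yang et al. [1] proposed to derive the similarity from classification. A candidate partition supplies labels, a classifier is trained on them, and its generalization error is bounded by a weighted count of the pairs with different labels. For a smooth boundary $S$ and data density $f$, the count obtained from their plug-in classifier is asymptotic to a multiple of $h_n\int_S f$, for bandwidths $h_n\to0$ with $h_n>n^{-1/(4d+4)}$. We ask how much smaller the bound can be if both the similarity and the classifier may be redesigned.

We answer this question up to constants, for densities bounded above and below on a cube of fixed dimension $d\ge2$ and for bounds valid for every partition. With nonnegative similarities, the best worst-case rate on smooth partitions is $n^{-1/d}$. Allowing negative similarities improves it to $n^{-2/(d+1)}$. No further improvement is possible, even if the bound only has to be small on spheres of a given large radius. Spheres form a parametric family, so this curse of dimensionality comes entirely from the pairwise form of the bound.

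The closest work is [1] and its sequel by Yang and Li [2], which derives another pairwise bound from Rademacher complexity. Neither gives a lower bound over all similarities. The convergence of graph cuts to boundary volume was proved by Narayanan, Belkin and Niyogi [3], with sharp bias and variance estimates in [4]. The leave-one-out error of the nearest neighbor classifier [5] is also a nonnegative cut. Its rate $n^{-1/d}$ is the best we know from earlier work for a pairwise bound valid for every partition. The exponent $2/(d+1)$ is classical in the estimation of sets with $C^2$ boundary [6]. What is new here is that a pairwise bound reaches this rate without assuming smoothness for its validity, and that it cannot do better on spheres.

Several ideas in the proofs come from elsewhere. The lower bound uses Matheron's turning bands method [7] and the two-point functions of Gaussian level sets, which are reviewed in [8]. The use of triangle inequality defects along lines to recognize half-spaces goes back to Cheeger and Kleiner [9]. Cheeger, Kleiner and Naor [10] proved a quantitative version in the Heisenberg group. We need a Euclidean version with the sharp exponent $1/2$, which we prove directly. Our classifier uses the one-inclusion method [11], which Long [12] extended to noisy labels, and our lower tail estimate follows Janson's argument [13].

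## 2 Formulation of Pairwise Generalization Bounds

Let $\Omega=[0,1]^d$ with $d\ge2$. The sample $\mathcal S=\{\mathbf x_l,\mathbf y_l\}_{l=1}^n$, $n\ge3$, consists of independent copies of $(X,Y)\in\Omega\times\{0,1\}$. We assume throughout:

**(A)** $X$ has a density $f$ with $0<f_{\min}\le f\le f_{\max}$ on $\Omega$.

Write $\eta(x)=\Pr[Y=1\mid X=x]$ and $\theta_{lm}=\mathbb 1_{\{\mathbf y_l\ne\mathbf y_m\}}$. A Borel set $A\subseteq\Omega$ defines a *partition* through $\eta=\mathbb 1_A$, and $\mathbb E_A$ and $\Pr_A$ refer to this model. A classifier $F$, which may be randomized, has generalization error $R(F_{\mathcal S})=\Pr_{(X,Y)}[F_{\mathcal S}(X)\ne Y]$.

**Definition 1.** *A statistic $B$ of the sample is a valid bound if there is a classifier $F$ for which at least one of the following holds:*

- **(V1)** *$\mathbb E_A R(F_{\mathcal S})\le\mathbb E_AB$ for every partition $A$;*
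- **(V2)** *$B\ge0$, and $\Pr_A[R(F_{\mathcal S})\le B]\ge0.99$ for every partition $A$.*

*The bound is pairwise if*

$$B=w_0+\sum_{l<m}w_{lm}\theta_{lm},\tag{1}$$

*where the remainder $w_0$ and the similarities $w_{lm}$ are integrable functions of $(\mathbf x_1,\dots,\mathbf x_n)$. These functions may depend on $f$, but not on the labels.*

The generalization theorems of [1] assume Hölder class densities. This makes $\eta$ continuous and excludes nontrivial partitions of $\Omega$. We require validity on partitions because they are the objects that a clustering objective compares.

We measure the size of a bound on two classes. The class $\mathcal A_\kappa$, $\kappa\ge2$, consists of the sets $A=\{x\in\Omega:\phi(x)>0\}$ such that:

**(B)** $\phi\in C^2(\Omega)$, $\|\nabla\phi\|\le\kappa$ and $\|\nabla^2\phi\|\le\kappa$ on $\Omega$, and $\|\nabla\phi\|\ge1$ on $S=\{\phi=0\}$.

The class $\mathcal B_r$ consists of the intersections of $\Omega$ with open balls of radius $r$, centered anywhere in $\mathbb R^d$. For $r\ge\sqrt d$ we have $\mathcal B_r\subseteq\mathcal A_2$. Indeed, take $\phi=(r^2-\|x-z\|^2)/(2r)$ if the sphere centered at $z$ meets $\Omega$, and $\phi=\pm1$ otherwise.

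The positive constants $c,C$, and those implicit in $\asymp$, depend only on $d,f_{\min},f_{\max}$. Constants $C_\kappa$ may also depend on $\kappa$. For a function $u$ with values in $[0,1]$ we write $\bar u=1-u$.

## 3 Generalization Bounds

We state the lower bounds first and then construct the optimal similarity. The auxiliary lemmas are in the Appendix, and the proofs are in the supplementary section.

### 3.1 Lower Bound for Arbitrary Pairwise Similarity

For a finite measure $\mu$ on partitions, define its *separation function* by

$$\gamma_\mu(x,y)=\mu\{A:\mathbb 1_A(x)\ne\mathbb 1_A(y)\}.$$

All our measures come from jointly measurable families of sets. For a probability measure $\pi$ and a pairwise bound $B$, Fubini's theorem gives

$$\int\mathbb E_AB\,d\pi(A)=\mathbb Ew_0+\mathbb E\sum_{l<m}w_{lm}\gamma_\pi(\mathbf x_l,\mathbf x_m).\tag{2}$$

**Lemma 1.** *There is $r_0=r_0(d)\ge\sqrt d$ with the following property. For $r_0\le r\le n$ there are probability measures $\pi_0$ on $\mathcal B_r$ and $\pi_1$ on partitions such that $\gamma_{\pi_0}=\gamma_{\pi_1}$ on $\Omega^2$, and every valid bound $B$, pairwise or not, satisfies*

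$$\int\mathbb E_AB\,d\pi_1(A)\ge c\,r^{-\frac{d-1}{d+1}}n^{-\frac2{d+1}}.$$

By (2), a pairwise bound has the same mean under $\pi_0$ and $\pi_1$. This gives our main lower bound.

**Theorem 1.** *(Lower Bound on Spheres) Assume (A) and $r_0\le r\le n$. Every valid pairwise bound satisfies*

$$\sup_{A\in\mathcal B_r}\mathbb E_AB\ge c\,r^{-\frac{d-1}{d+1}}n^{-\frac2{d+1}}.\tag{3}$$

The theorem places no restriction on the sign, size or spatial range of the similarities.

#### 3.1.1 Connection to Low Density Separation

The similarities of [1] are nonnegative, as are the cuts that converge to the weighted boundary volume $\int_Sf$ in [3]. Such similarities face a stronger obstruction.

**Theorem 2.** *(Nonnegative Similarity) Assume (A) and $r\ge r_0$. Every valid pairwise bound with all $w_{lm}\ge0$ satisfies*

$$\sup_{A\in\mathcal B_r}\mathbb E_AB\ge c\,n^{-1/d}.\tag{4}$$

*The leave-one-out nearest neighbor error is such a bound, and its mean is at most $C_\kappa n^{-1/d}$ on $\mathcal A_\kappa$.*

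Thus no choice of nonnegative kernel, bandwidth or normalization improves on the nearest neighbor rate.

### 3.2 Generalization Bound with Signed Similarity

Let $h$ be the largest power of $2$ with $h\le\min\{1/4,n^{-1/(d+1)}\}$. We use two kinds of *boxes*.

- Interior boxes are the cubes of side $h$ that tile $[h,1-h]^d$.
- Boundary boxes lie along the faces of $\Omega$. For the face $x_d=0$ they are the sets $J\times[s,2s]$, where $J$ ranges over the cubes of side $h$ tiling $[h,1-h]^{d-1}$ and $s\in\{h/2,h/4,\dots,h^2\}$. The other faces are treated in the same way.

The boxes cover $\Omega$ up to volume $Ch^2$. Their doubles, meaning their dilations by $2$ about their centers, lie in $\Omega$ and have bounded overlap.

Divide each side of each box into $10d$ equal parts, and call the resulting pieces *cells*. For a cell $I$, let $T_I$ be the translation and coordinate scaling that maps $I$ onto $I_0=[-1,1]^d$. Put $W=[-9d,9d]^d$ and $W^+=[-10d,10d]^d$. The *window* $T_I^{-1}W^+$ lies in the double of the box containing $I$. If $s$ is the shortest side of that box, set $\epsilon_I=h^2/s$. Then

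$$h\le\epsilon_I\le1,\qquad n\operatorname{vol}(I)\asymp\epsilon_I^{-1},\qquad\sum_I\epsilon_I\le Ch^{1-d},\qquad h^{1-d}/n\asymp h^2.\tag{5}$$

The following kernel detects whether $b$ is close to the middle third of the segment from $a$ to $a'$:

$$\omega_\epsilon(a,b,a')=\mathbb 1_{\{a,a'\in W\}}\,(2\epsilon)^{-d}\int_{1/3}^{2/3}\mathbb 1_{\{\|b-(1-t)a-ta'\|_\infty\le\epsilon\}}\,dt.$$

With $z_l=T_I\mathbf x_l$, define $\Psi=\sum_I\Psi_I$, where

$$\Psi_I=\epsilon_I^2\sum_{l\ne m}\mathbb 1_{\{z_l,z_m\in W\}}\theta_{lm}+\epsilon_I\sum_{l,j,m\text{ distinct}}\omega_{\epsilon_I}(z_l,z_j,z_m)\,(\theta_{lj}+\theta_{jm}-\theta_{lm}).\tag{6}$$

Collecting coefficients puts $\Psi$ in the form (1). Each triple contributes a negative similarity between its endpoints. Nevertheless $\Psi\ge0$, because

$$\theta_{lj}+\theta_{jm}-\theta_{lm}=2\cdot\mathbb 1_{\{\mathbf y_l=\mathbf y_m\ne\mathbf y_j\}}.$$

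**Theorem 3.** *(Optimal Signed Similarity) Assume (A). There are a randomized classifier $F$ and a constant $C_*=C_*(d,f_{\min},f_{\max})$ such that, for every measurable $\eta$ and every $\delta\in(0,1)$,*

$$R(F_{\mathcal S})\le\frac{C_*}n\Psi+C_*n^{-\frac2{d+1}}\log\frac3\delta\tag{7}$$

*with probability at least $1-\delta$. The inequality also holds between the expectations of its two sides. Moreover,*

$$\sup_{A\in\mathcal A_\kappa}\frac1n\mathbb E_A\Psi\le C_\kappa n^{-\frac2{d+1}}.\tag{8}$$

Inequality (7) needs no smoothness of $f$ or $\eta$, and the construction does not use $\kappa$. For noisy labels the bound is valid but may exceed $1$. We make no claim about the running time of $F$.

## 4 Application to Clustering Objectives

Theorems 1–3 determine the optimal rates.

**Corollary 1.** *Assume (A), fix $r\ge r_0$ and $\kappa\ge2$, and let $\mathcal A$ be either $\mathcal B_r$ or $\mathcal A_\kappa$. As $n\to\infty$, the infimum of $\sup_{A\in\mathcal A}\mathbb E_AB$ over valid pairwise bounds is $\Theta(n^{-2/(d+1)})$. Over those with nonnegative similarities it is $\Theta(n^{-1/d})$.*

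For comparison, let $F$ output a ball consistent with the sample if one exists. Set $B=C\log n/n$ in that case and $B=1$ otherwise. The VC bound for consistent hypotheses [5] gives (V2), and $B=O(\log n/n)$ on $\mathcal B_r$.

Unary potentials, as used in Markov random fields, do not remove the obstruction. Theorem 1 holds for every valid bound $\sum_lu_l(\mathbf y_l)+\sum_{l<m}v_{lm}(\mathbf y_l,\mathbf y_m)$ with integrable potentials determined by the unlabeled data, provided the supremum includes complements of balls. To see this, replace $A$ by its complement with probability $1/2$ in both measures of Lemma 1. The lower bound is unaffected, by symmetry, and the separation function now determines the joint law of any two labels.

The similarity (6) also applies to more than two clusters.

**Corollary 2.** *Assume (A) and let the labels take $Q$ values. There is a classifier such that, for every conditional law of the labels, with probability at least $1-\delta$,*

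$$R(F_{\mathcal S})\le\frac{2C_*}n\Psi+C_*Qn^{-\frac2{d+1}}\log\frac{3Q}\delta.$$

Indeed, apply (7) to each class indicator with confidence parameter $\delta/Q$, and output a class whose binary classifier accepts, if there is one. An error requires an error by some binary classifier, and the $Q$ binary versions of $\theta_{lm}$ sum to $2\theta_{lm}$.

## 5 Conclusion

Under (A), pairwise bounds valid for every partition have optimal worst-case rate $n^{-2/(d+1)}$ on smooth boundaries. Negative similarities are necessary to reach this rate, and large spheres are as hard as general $C^2$ boundaries.

The lower bounds do not cover similarities fitted to the labels. Their suprema also include unbalanced partitions, and we do not know whether Theorem 1 holds for balanced spheres alone. It would be interesting to find the optimal rate for similarities involving four or more labels.

## Appendix

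Define the differential operator

$$L=\prod_{i=1}^{\lfloor d/2\rfloor}\Big(1+\frac{t}{2i-1}\frac d{dt}\Big).$$

It commutes with dilations, preserves odd functions, and multiplies each monomial by a positive number.

**Lemma 2.** *(Mixtures of Slabs) Let $\psi$ be smooth on $[0,\sqrt d]$ with $\psi(0)=0$, and suppose that $L\psi$ is concave and nondecreasing. Then $\psi(\|x-y\|)$ is the separation function on $\Omega$ of a measure on half-spaces and slabs with mass at most $4\sqrt d\,(L\psi)'(0)$.*

For measurable $\eta,\zeta:W\to[0,1]$, and with $w=(1-t)a+ta'$, put

$$D(\eta,\zeta)=\int_{1/3}^{2/3}\!\!\iint_{W^2}\big[\eta(a)\bar\zeta(w)\eta(a')+\bar\eta(a)\zeta(w)\bar\eta(a')\big]\,da\,da'\,dt.\tag{9}$$

**Lemma 3.** *(Stability of Half-Spaces) Let $D=D(\eta,\zeta)$.*

1. *The infimum of $\int_{I_0}|\eta-\mathbb 1_H|$ over half-spaces $H$ is at most $C\sqrt D$.*
2. *If $\int_W\eta\le3^{-d}$, then $\int_{[-2,2]^d}\zeta\le2D$. The same holds for $\bar\eta,\bar\zeta$.*

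**Lemma 4.** *(Local Prediction) There is a rule with the following property for every law of $(X,Y)$ in which $X$ has a density on $\mathbb R^d$. From $\nu\ge0$ independent examples, it predicts a new label with error probability at most $C(\mathrm{opt}+1/(\nu+1))$, where $\mathrm{opt}$ is the infimal error of a half-space. If $\nu\ge1$ and all training labels agree, it predicts that label.*

**Lemma 5.** *(Lower Tail) Let $\Pi$ be a Poisson process with finite nonatomic intensity. Let $\Phi(\Pi)=\sum g(\mathbf z)$, where the sum is over subsets $\mathbf z\subseteq\Pi$ of size two or three and $g\ge0$ is bounded. Suppose that $\beta>0$ and $\mathbb E[\Phi(\Pi\cup\mathbf z)-\Phi(\Pi)]\le\beta$ for every fixed set $\mathbf z$ of at most three points. Then, for $u>0$,*

$$\Pr[\Phi\le\tfrac12\mathbb E\Phi-\beta u]\le e^{-u}.$$

**Lemma 6.** *(Counting Boxes) Under (B), at most $C_\kappa h^{1-d}$ boxes have doubles that meet $S$.*

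## Supplementary: Proofs of the Theorems and Lemmas

### S.1 Proof of Lemma 2

Embed $\mathbb R^d$ in $\mathbb R^{2\lfloor d/2\rfloor+1}$, and let $\Theta$ be uniform on the unit sphere of the latter space. The beta integral gives

$$\mathbb E|\Theta_1|^j=\prod_{i=1}^{\lfloor d/2\rfloor}\frac{2i-1}{j+2i-1}.$$

This is the reciprocal of the factor by which $L$ multiplies $t^j$. So $\chi=L\psi$ satisfies $\mathbb E\chi(t|\Theta_1|)=\psi(t)$ when $\psi$ is a polynomial. Approximation in $C^{\lfloor d/2\rfloor}[0,\sqrt d]$ extends this to smooth $\psi$. Since $\chi(0)=0$,

$$\chi(t)=\chi'(\sqrt d)\,t+\int_0^{\sqrt d}\min\{t,s\}\,(-\chi''(s))\,ds.$$

Draw $\Theta$, and give $\tau$ Lebesgue measure on $[-2\sqrt d,2\sqrt d]$. Assign weight $\chi'(\sqrt d)$ to the half-space $\{\langle\Theta,x\rangle>\tau\}$. For $0<s<\sqrt d$, assign weight $-\frac12\chi''(s)\,ds$ to the slab $\{\tau<\langle\Theta,x\rangle<\tau+s\}$. Both weights are nonnegative.

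Consider two points of $\Omega$ whose projections on $\Theta$ differ by $t$. The values of $\tau$ that separate them have measure $t$ for half-spaces and $2\min\{t,s\}$ for slabs. The separation function is therefore $\mathbb E\chi(|\langle\Theta,x-y\rangle|)=\psi(\|x-y\|)$. The total mass is at most $4\sqrt d\,\chi'(0)$. $\square$

### S.2 Proof of Lemma 1

For a small constant $c_1\le1$, chosen in Step 4, set

$$h=(c_1r/n)^{1/(d+1)},\qquad\epsilon=h/r,\qquad\rho=h^2/r.$$

These symbols are local to this proof. All three are at most $1$. We have $n\rho h^{d-1}=c_1$, and $\rho$ has the order claimed in the lemma.

**Step 1: random balls.** Let $v_{d-1}$ be the volume of the unit ball of $\mathbb R^{d-1}$. Define $\mu_{\rm ball}$ by giving the center $z$ the measure $dz/(2v_{d-1}r^{d-1})$ on the shell $\big|\|z\|-r\big|\le\sqrt d$. Its mass is at most $C$. Balls centered outside the shell separate no points of $\Omega$.

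Two balls of radius $r$ with centers at distance $t$ have symmetric difference of volume $4v_{d-1}\int_0^{t/2}(r^2-s^2)^{(d-1)/2}ds$. Hence the separation function at distance $t$ is

$$\psi_{\rm ball}(t)=r\,p(t/r),\qquad p(u)=\int_0^u(1-s^2/4)^{\frac{d-1}2}ds=u-\frac{d-1}{24}u^3+\cdots.\tag{10}$$

The function $Lp$ is odd and analytic near $0$, with a positive linear coefficient and a negative cubic coefficient. So if $r_0(d)$ is large enough, then on $[0,\sqrt d]$,

$$c\le(L\psi_{\rm ball})'\le C,\qquad(L\psi_{\rm ball})''(t)\le-c\,t/r^2.\tag{11}$$

**Step 2: rough boundaries.** Take a smooth radial function $\varphi\ge0$ supported in the ball of radius $1/2$, with $\int\varphi^2=1$. Write $(\varphi*\varphi)(x)=k(\|x\|)$. Then $k$ is smooth and even, $0\le k\le1$, $k(0)=1$, and $k(u)=0$ for $|u|\ge1$.

Let $g$ be a continuous centered Gaussian field with covariance $k(\|x-y\|)$, and let $Z$ be an independent standard Gaussian vector. Put

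$$G(x)=\langle Z,x\rangle+\rho\,g(x/h).$$

Define $\mu_{\rm rough}$ on the sets $\{G>T\}$ by drawing $G$ and giving $T$ the measure $\alpha\,dT$ on $[\min_\Omega G-3,\max_\Omega G+3]$. The constant $\alpha\le1$ is chosen in Step 3.

The supremum of $|g|$ on a unit cube has a finite $d$-th moment, by Fernique's theorem. Covering $[0,1/h]^d$ by $\lceil1/h\rceil^d$ unit cubes gives $\mathbb E\sup_\Omega|g(x/h)|\le C/h$. Thus $\mu_{\rm rough}$ has mass at most $C(1+\rho/h)\le C$.

Its separation function is $\alpha\,\mathbb E|G(x)-G(y)|$. At distance $t$ this equals

$$\psi_{\rm rough}(t)=\alpha\sqrt{2/\pi}\,\sqrt{t^2+2\rho^2(1-k(t/h))}=\alpha\sqrt{2/\pi}\,\big(t+\epsilon^2h\,q(t/h)\big),$$

where

$$q(u)=\frac{u\,m(u)}{1+\sqrt{1+\epsilon^2m(u)}},\qquad m(u)=\frac{2(1-k(u))}{u^2}.$$

The function $m$ is smooth, even and nonnegative. So $q$ is odd in $u$ and jointly smooth in $(u,\epsilon)$. For $|u|\ge1$ we have $m(u)=2/u^2$, so $q$ is a smooth function of $(1/u,\epsilon)$ that vanishes at $1/u=0$. It follows that $|q^{(j)}(u)|\le C_j(1+|u|)^{-1-j}$, uniformly for $\epsilon\in[0,1]$.

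Now $Lq$ is a linear combination of the functions $u^jq^{(j)}(u)$. It is therefore odd, with bounded first and third derivatives, and so $|(Lq)''(u)|\le C|u|$. Using $\epsilon/h=1/r$, we obtain

$$|(L\psi_{\rm rough})'|\le C\alpha,\qquad|(L\psi_{\rm rough})''(t)|\le C\alpha\,t/r^2.\tag{12}$$

**Step 3: exact matching.** By (11) and (12), a sufficiently small constant $\alpha$ makes $L(\psi_{\rm ball}-\psi_{\rm rough})$ concave and nondecreasing on $[0,\sqrt d]$. Lemma 2 gives a measure $\mu_{\rm slab}$ of mass at most $C$ such that

$$\gamma_{\mu_{\rm ball}}=\gamma_{\mu_{\rm rough}}+\gamma_{\mu_{\rm slab}}.$$

The empty set belongs to $\mathcal B_r$ and separates nothing. Add mass at the empty set to $\mu_{\rm ball}$ and to $\mu_{\rm rough}+\mu_{\rm slab}$ so that both have the same total mass, at most $C$. Normalizing gives $\pi_0$ and $\pi_1$.

Every valid bound has $\mathbb E_AB\ge0$ for all $A$. It therefore remains to show that $\int\mathbb E_AB\,d\mu_{\rm rough}\ge c\rho$.

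**Step 4: rough boundaries are hard to learn.** Given $(G,T)$, let $V$ be the probability of the band $\{x:|G(x)-T|\le3\rho\}$. Let $R'$ be the probability that the test point lies in this band and is misclassified by $F_{\mathcal S}$. Since $R'\le\min\{R,V\}$, either form of validity implies

$$\mathbb E_AB\ge\mathbb E_AR'-V/100.\tag{13}$$

Integrating over $T$ first gives $\int V\,d\mu_{\rm rough}=6\alpha\rho$.

Fix the test point $x$. The variable $\xi=g(x/h)$ is standard Gaussian and is independent of the field

$$G_0(y)=G(y)-\rho\,\xi\,k(\|y-x\|/h).$$

Write $T=G_0(x)+\rho s$, and restrict to $|s|<1$ and $1<|\xi|<2$. Then $x$ lies in the band and has label $\mathbb 1_{\{\xi>0\}}$. In this range, the label of $\mathbf x_l$ can depend on $\xi$ only if

$$\|\mathbf x_l-x\|<h\quad\text{and}\quad|G_0(\mathbf x_l)-G_0(x)|\le3\rho.\tag{14}$$

Given $\mathbf x_l$, the difference $G_0(\mathbf x_l)-G_0(x)$ is $\langle Z,\mathbf x_l-x\rangle$ plus an independent variable. So the second condition has probability at most $3\rho/\|\mathbf x_l-x\|$. Since $d\ge2$, the probability that some $l$ satisfies (14) is at most

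$$nf_{\max}\int_{\|z\|<h}\frac{3\rho}{\|z\|}\,dz\le Cn\rho h^{d-1}=Cc_1\le\frac12,$$

for small enough $c_1$.

This event is independent of $\xi$. Outside it, the training labels do not depend on the sign of $\xi$, so the classifier errs with conditional probability $1/2$. Since $\Pr[1<|\xi|<2]>1/4$,

$$\int\mathbb E_AR'\,d\mu_{\rm rough}\ge2\alpha\rho\cdot\frac14\cdot\frac12\cdot\frac12=\frac{\alpha\rho}8.$$

With (13), this gives $\int\mathbb E_AB\,d\mu_{\rm rough}\ge\alpha\rho/16$. Lemma 1 and Theorem 1 follow. $\square$

### S.3 Proof of Theorem 2

Let $s=(2f_{\max}n)^{-1/d}\le1$. Define $\pi_{\rm grid}$ by taking a uniformly shifted grid of side $s$ and labeling its cubes by independent fair coins. Then $\gamma_{\pi_{\rm grid}}(x,y)\le\sqrt d\,\|x-y\|/s$.

With probability at least $1/2$, the cube of the test point contains no training point. So every classifier has mean error at least $1/4$, and either form of validity gives $\int\mathbb E_AB\,d\pi_{\rm grid}\ge0.24$.

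Let $\pi$ be $\mu_{\rm ball}$ normalized to mass one. By (10), $\gamma_\pi(x,y)\ge c\|x-y\|$. Hence $\gamma_\pi\ge c's\,\gamma_{\pi_{\rm grid}}$ for a constant $0<c'\le1$. We have $w_{lm}\ge0$ and $\mathbb Ew_0=\mathbb E_\emptyset B\ge0$, so (2) gives $\int\mathbb E_AB\,d\pi\ge0.24\,c's$. This proves (4).

For the second claim, let $B=\frac1n\sum_l\theta_{l,\mathrm{nn}(l)}$, where $\mathrm{nn}(l)$ indexes the sample point nearest to $\mathbf x_l$ other than itself. Its mean is the mean error of the nearest neighbor classifier trained on $n-1$ points, so (V1) holds.

For $A\in\mathcal A_\kappa$, an error at $x$ requires the nearest training point to be at distance at least $\operatorname{dist}(x,S)$. This has probability at most $\exp(-cn\operatorname{dist}(x,S)^d)$. By (B), the $t$-neighborhood of $S$ in $\Omega$ has volume at most $C_\kappa t$ (see the grid estimate in S.7). Integrating over $x$ gives the bound $C_\kappa n^{-1/d}$. $\square$

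### S.4 Proof of Lemma 3

**Step 1: near monotonicity in every direction.** For $z\in\mathbb R^d$, put

$$U(z)=\int_1^2\!\!\int\mathbb 1_{\{x,\,x+sz\in W\}}\,\bar\eta(x)\eta(x+sz)\,dx\,ds.$$

The product $U(z)U(-z)$ is the integral of $\bar\eta(x)\eta(y)\eta(x')\bar\eta(y')$ over $x,x',s,s'$, where $y=x+sz$, $y'=x'+s'z$, and all four points lie in $W$. The diagonals of this trapezoid meet at

$$w=(1-t)x+ty'=(1-t)y+tx',\qquad t=\frac s{s+s'}\in[1/3,2/3].$$

Since $\zeta(w)+\bar\zeta(w)=1$,

$$\bar\eta(x)\eta(y)\eta(x')\bar\eta(y')\le\bar\eta(x)\zeta(w)\bar\eta(y')+\eta(y)\bar\zeta(w)\eta(x').$$

For fixed $s,s'$, both $(x,y')$ and $(y,x')$ are translates of $(x,x')$. Also $ds\,ds'=\sigma\,d\sigma\,dt$, where $\sigma=s+s'\in[2,4]$. Therefore $U(z)U(-z)\le6D$. Fix any $\Delta>\sqrt{6D}$. Then

$$\min\{U(z),U(-z)\}\le\Delta\quad\text{for every }z.\tag{15}$$

**Step 2: reduction to one variable.** Let $\ell=4\sqrt d$. The function $v\mapsto U(\ell v)-U(-\ell v)$ is odd, and it is continuous because translation is continuous in $L^1$. So it has a zero on every great circle of the unit sphere. Choosing vectors successively, we obtain an orthonormal basis $v_1,\dots,v_d$ with

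$$U(\ell v_j)=U(-\ell v_j)\le\Delta\qquad(j<d).$$

Let $K=\{x:|\langle x,v_j\rangle|\le\sqrt d\text{ for all }j\}$. This cube contains $I_0$, and its $2\ell$-neighborhood lies in $W$.

Put $\lambda(x,y)=\eta(x)\bar\eta(y)+\bar\eta(x)\eta(y)$. This is the probability that independent labels at $x$ and $y$ differ. It satisfies the triangle inequality and is at least $|\eta(x)-\eta(y)|$.

Fix $j<d$ and $s,s'\in[1,2]$, and suppose that $x$ and $y=x+(s-s')\ell v_j$ lie in $K$. Then

$$|\eta(x)-\eta(y)|\le\lambda(x,x+s\ell v_j)+\lambda(y,y+s'\ell v_j).$$

The integral of the right side over $x,s,s'$ is at most $4\Delta$. The density of $s-s'$ is at least $1/2$ on $[-1/2,1/2]$, and this range accounts for all displacements along $v_j$ within $K$. Thus resampling the $j$-th coordinate of a uniform point of $K$ changes $\eta$ by at most $C\Delta$ in mean absolute value.

Resample the first $d-1$ coordinates in turn and apply Jensen's inequality. If $p(u)$ denotes the mean of $\eta$ on the slice $K\cap\{\langle x,v_d\rangle=u\}$, we get

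$$\int_K|\eta(x)-p(\langle x,v_d\rangle)|\,dx\le C\Delta.\tag{16}$$

**Step 3: finding the threshold.** Divide $[-\sqrt d,\sqrt d]$ into consecutive blocks of equal length $b$. Apply (15) to $z=3bv_d$, reversing $v_d$ if necessary so that $U(-z)\le\Delta$. By (16),

$$\frac1{3b}\iint_{3b\le u'-u\le6b}p(u)\bar p(u')\,du\,du'\le C_1\Delta,$$

where $C_1$ does not depend on $b$. We may assume $24C_1\Delta\le2\sqrt d$, since otherwise every half-space has error at most $C\Delta$. We can then choose $b\in[24C_1\Delta,48C_1\Delta]$. If $a_i$ is the mean of $p$ on block $i$, it follows that

$$\sum_ia_i(1-a_{i+j})\le\frac18\qquad\text{for }j=4\text{ and for }j=5.\tag{17}$$

Call block $i$ *heavy* if $a_i\ge1/2$. By (17), if block $i$ is heavy, so are blocks $i+4$ and $i+5$ whenever they exist. Let $i_0$ be the first heavy index, or one more than the last index if there is none. Every integer at least $12$ is a sum of fours and fives, so all blocks from $i_0+12$ onward are heavy.

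For $i<i_0-4$ we have $a_i\le2a_i(1-a_{i+4})$. For $i\ge i_0+16$ we have $1-a_i\le2a_{i-4}(1-a_i)$. At most $20$ blocks remain. By (17), $p$ is within $21b$ in $L^1$ of the step function that switches from $0$ to $1$ at the start of block $i_0$. Combining this with (16) and letting $\Delta$ decrease to $\sqrt{6D}$ proves part 1.

**Step 4: nearly constant labels.** In (9), substitute $a=w-tz$ and $a'=w+(1-t)z$. The Jacobian is one. For $w\in[-2,2]^d$ and $z\in I_0$ both points lie in $W$, and

$$\int_{I_0}\bar\eta(a)\bar\eta(a')\,dz\ge2^d-2\cdot3^d\int_W\eta\ge2.$$

Hence $D\ge\frac23\int_{[-2,2]^d}\zeta$. The statement for $\bar\eta,\bar\zeta$ follows by symmetry. $\square$

### S.5 Proof of Lemma 4

We use the following theorem of [11]. If $\mathcal V\subseteq\{0,1\}^m$ has VC dimension $v$, then the hypercube edges with both ends in $\mathcal V$ can be oriented so that all out-degrees are at most $v$.

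Fix an unordered set of $\nu+1$ distinct points. For a labeling $y$, let $j(y)$ be its Hamming distance from the half-space labelings, and put $\mathcal V_j=\{y:j(y)\le j\}$. This class has VC dimension less than $(j+1)(d+2)$. Indeed, a set of that size splits into $j+1$ groups of $d+2$ points. By Radon's theorem, each group has a labeling that no half-space realizes. Together these labelings force distance at least $j+1$.

Orient each edge $\{y,y'\}$ of the full hypercube as it is oriented in $\mathcal V_{\max\{j(y),j(y')\}}$. Since $|j(y)-j(y')|\le1$, the out-degree of $y$ is at most $(2j(y)+3)(d+2)$.

Apply this to the training points together with the test point. The training labels specify an edge, and the rule predicts according to its head. By exchangeability, the error probability is the expected out-degree of the true labeling divided by $\nu+1$. Since $\mathbb Ej(y)\le(\nu+1)\,\mathrm{opt}$, the error bound follows.

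Finally, override the prediction when $\nu\ge1$ and all training labels agree. This adds at most two leave-one-out mistakes for any labeling, so the bound is preserved. $\square$

### S.6 Proof of Lemma 5

We use two standard facts about Poisson processes [14]. The multivariate Mecke formula gives, for $\lambda\ge0$,

$$\mathbb E[\Phi e^{-\lambda\Phi}]=\int g(\mathbf z)\,\mathbb Ee^{-\lambda\Phi(\Pi\cup\mathbf z)}\,\mathsf m(d\mathbf z),$$

where $\mathsf m$ is the intensity measure of the subsets of size two or three, so that $\int g\,d\mathsf m=\mathbb E\Phi$. The Harris–FKG inequality states that bounded decreasing functions of $\Pi$ are nonnegatively correlated.

Both $\Phi(\Pi)$ and $\Phi(\Pi\cup\mathbf z)-\Phi(\Pi)$ are increasing in $\Pi$. So Harris–FKG and Jensen's inequality give

$$\mathbb Ee^{-\lambda\Phi(\Pi\cup\mathbf z)}\ge e^{-\lambda\beta}\,\mathbb Ee^{-\lambda\Phi}.$$

Therefore $-\frac d{d\lambda}\log\mathbb Ee^{-\lambda\Phi}\ge e^{-\lambda\beta}\,\mathbb E\Phi$. Integrating from $0$ to $1/\beta$ yields $\mathbb Ee^{-\Phi/\beta}\le e^{-\mathbb E\Phi/(2\beta)}$. Markov's inequality completes the proof. $\square$

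### S.7 Proof of Lemma 6

Implicit constants here depend on $d$ and $\kappa$. We may assume that $h$ is small in terms of these, since otherwise the total number of boxes is bounded.

*A grid estimate.* Let $g\in C^2([0,1]^j)$ have Hessian bounded by $\kappa$, and let $h\le\sigma\le\kappa$. We claim that $O(h^{1-j}/\sigma)$ centers $x$ of the grid cubes of side $h$ satisfy

$$\|\nabla g(x)\|\ge\sigma,\qquad|g(x)|=O(\sigma h).\tag{18}$$

Divide $[0,1]^j$ into $O(\sigma^{-j})$ subcubes of side $O(\sigma)$, on each of which the gradient varies by at most $\sigma/(2\sqrt j)$. Suppose a subcube contains a point satisfying (18). Then one partial derivative has constant sign and absolute value at least $\sigma/(2\sqrt j)$ throughout it. Each grid line in that direction contains $O(1)$ such centers within the subcube, and $O((\sigma/h)^{j-1})$ of these lines meet the subcube. The claim follows.

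*Interior boxes.* If the double of an interior box meets $S$, its center has $\|\nabla\phi\|\ge1/2$ and $|\phi|=O(h)$. By the grid estimate there are $O(h^{1-d})$ such boxes.

*Boundary boxes.* Consider the face $x_d=0$, and put $g=\phi(\cdot,0)$. Call the boxes over one base cube $J$ a column. Let $x'$ be the center of $J$, and let $\sigma=\max\{h,\|\nabla g(x')\|\}$. If a point of $S$ at height $t$ lies in a doubled box of this column, Taylor's formula gives

$$|g(x')+t\,\partial_d\phi(x',0)|=O(\sigma h),\qquad\|\nabla\phi(x',0)\|\ge1/2.$$

Either $\sigma\ge1/4$ or $|\partial_d\phi(x',0)|\ge1/4$. Since also $t=O(h)$, in both cases all such heights lie in an interval $[t_0,t_0+C_\kappa\sigma h]$ with $t_0\ge0$.

If $t_0\ge C_\kappa\sigma h$, this interval meets $O(1)$ of the doubled dyadic layers. Such columns contribute $O(h^{1-d})$ boxes in total.

Otherwise all the heights are $O(\sigma h)$. Then $|g(x')|=O(\sigma h)$, and the column contributes $O(1+\log(\sigma/h))$ boxes, because the thinnest layer has $s=h^2$. The number of these columns with $\sigma\in[2^ih,2^{i+1}h)$ is $O(2^{-i}h^{1-d})$. This is trivial for $i=0$, and for $i\ge1$ it is the grid estimate with $j=d-1$. Since $\sum_i(1+i)2^{-i}$ converges, the lemma follows. $\square$

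### S.8 Proof of Theorem 3

**The classifier.** Draw $\nu\sim\operatorname{Poisson}(n/2)$ and keep the first $\min\{\nu,n\}$ examples. In each cell, apply the rule of Lemma 4 to the retained examples in that cell. Outside the cells, predict $0$.

For the analysis, extend the sample to an infinite independent sequence, and let $\Pi$ consist of its first $\nu$ examples. This is a Poisson process. Let $\tilde R$ be the error of the same rule trained on $\Pi$, and let $R_I$ be the contribution of the cell $I$ to this error. The event $\nu>n$ has probability at most $(e/4)^{n/2}\le e^{-n/6}$. Outside it,

$$R(F_{\mathcal S})=\tilde R,\qquad\Psi(\Pi)\le\Psi(\mathcal S).\tag{19}$$

**The mean of $\Psi$.** Fix a cell, and put $\eta_I=\eta\circ T_I^{-1}$. For $w\in W$, let $\zeta_I(w)$ be the average of $\eta_I$ over $w+[-\epsilon_I,\epsilon_I]^d$. Define

$$N_I=2\int_W\eta_I\int_W\bar\eta_I,\qquad D_I=D(\eta_I,\zeta_I),\qquad M=\sum_I\big(N_I+\epsilon_I^{-2}D_I\big).$$

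By (A) and (5), the transformed points have intensity $\asymp\epsilon_I^{-1}$ on $W^+$. Each pair and each triple contributes a nonnegative amount to (6). Integrating over their positions and labels therefore gives

$$\mathbb E\Psi(\mathcal S)\asymp\mathbb E\Psi(\Pi)\asymp M.\tag{20}$$

**The mean error.** The number $\nu_I$ of points of $\Pi$ in $I$ is Poisson with mean $\Lambda=\frac n2\Pr[X\in I]\asymp\epsilon_I^{-1}$. We distinguish two cases.

Suppose first that $\int_W\eta_I$ and $\int_W\bar\eta_I$ both exceed $3^{-d}$. Then $N_I\ge1$. By part 1 of Lemma 3, the conditional law on $I$ has $\mathrm{opt}\le C\sqrt{D_I}$. Lemma 4 and the bound $\mathbb E(\nu_I+1)^{-1}\le1/\Lambda$ give

$$n\,\mathbb ER_I\le C\big(1+\epsilon_I^{-1}\sqrt{D_I}\big)\le C\big(N_I+\epsilon_I^{-2}D_I\big).$$

Otherwise we may assume, by symmetry, that $\int_W\eta_I\le3^{-d}$. Part 2 of Lemma 3 gives

$$\int_{I_0}\eta_I\le\int_{[-2,2]^d}\zeta_I\le2D_I.$$

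An error in $I$ requires that $\nu_I=0$, or that the test point or some training point in $I$ has label $1$. Hence

$$n\,\mathbb ER_I\le2\Lambda\big(e^{-\Lambda}+C(\Lambda+1)D_I\big)\le C\big(\epsilon_I+\epsilon_I^{-2}D_I\big).$$

Sum over the cells, use (5), and add the probability of the uncovered region. This yields

$$\mathbb E\tilde R\le C(h^2+M/n).\tag{21}$$

Since $e^{-n/6}\le Ch^2$, the relations (19)–(21) prove (7) in expectation.

**Concentration.** The variables $R_I$ are independent and lie in $[0,f_{\max}h^2]$, because $d\ge2$. Using $e^x\le1+2x$ on $[0,1]$ and Markov's inequality, we find that with probability at least $1-e^{-u}$,

$$\sum_IR_I\le2\sum_I\mathbb ER_I+f_{\max}h^2u.\tag{22}$$

Next we apply Lemma 5 to $\Psi$. Three added points belong to at most $C$ windows. The kernel $\omega_\epsilon$ is supported in $(W^+)^3$ and is at most $\epsilon^{-d}$. Its integral over any one argument is at most $C$, because $t\in[1/3,2/3]$.

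Consider one window, with $\epsilon=\epsilon_I$. The triples containing exactly one, two or three of the added points contribute in expectation at most $C\epsilon^{-1}$, $C$ and $C\epsilon^{1-d}$, respectively. The new pairs contribute at most $C$. Since $\epsilon\ge h$, we may take $\beta=Ch^{1-d}$. By Lemma 5, (20) and (5), with probability at least $1-e^{-u}$,

$$M/n\le C\big(\Psi(\Pi)/n+h^2u\big).\tag{23}$$

Take $u=\log(3/\delta)>1$. If $u\le n/6$, then (19), (22) and (23) hold together with probability at least $1-\delta$. With (21), they give (7). If $u>n/6$, the right side of (7) is at least $1$ once $C_*\ge6$, so (7) holds trivially.

**Smooth partitions.** Let $A\in\mathcal A_\kappa$. If the window of $I$ misses $S$, the label is constant there and $N_I=D_I=0$.

Otherwise choose a point $x_0\in S$ in the window. On the window, $\phi(x)$ differs from $\langle\nabla\phi(x_0),x-x_0\rangle$ by at most $C_\kappa h^2$. In the coordinates $T_I$, this affine function has gradient of norm at least $ch^2/\epsilon_I$. Let $v$ be the signed distance to its zero hyperplane in these coordinates. Then, for some $\tau\le C_\kappa\epsilon_I$, both $\eta_I$ and $\zeta_I$ agree with $\mathbb 1_{\{v>0\}}$ on $W\cap\{|v|>\tau\}$.

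The first term of the integrand in (9) can be nonzero only if

$$v(a)\ge-\tau,\qquad v(a')\ge-\tau,\qquad(1-t)v(a)+t\,v(a')\le\tau.$$

Since $t\in[1/3,2/3]$, these conditions force $|v(a)|,|v(a')|\le5\tau$. The same conclusion holds for the second term. Both endpoints are thus confined to a slab of width $10\tau$, and $D_I\le C\tau^2\le C_\kappa\epsilon_I^2$. Also $N_I\le C$.

Each window that meets $S$ therefore contributes at most $C_\kappa$ to $M$. Lemma 6 gives $M\le C_\kappa h^{1-d}$, and (8) follows from (20) and (5). $\square$
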